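# Identifying Functions with Few Rounds of Probing

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent neural network (RNN) can be identified among known candidates by probing it with inputs. Herrmann, Faccio and Schmidhuber showed that interactive probing can be exponentially cheaper than non-interactive probing. How much can be lost when the probes must be submitted in $r$ batches? We determine the worst-case cost up to absolute constants, for every number of candidates $n$, interactive cost $d$, output alphabet size $q$ and number of rounds $r$. For fixed $r$ and unrestricted outputs, the cost is $\Theta(n^{1/r}d^{1-1/r})$ up to $d=n^{1/(r+1)}$. Beyond this point it depends on the parity of $r$: it is $\Theta(d+n^{2/(r+1)})$ for odd $r$ and $\Theta(d+(nd)^{2/(r+2)})$ for even $r$. The lower bounds are attained by RNNs with $d$ hidden units. For fixed $r$, they also hold against randomized probing.

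## 1. Introduction

Identifying an unknown function from its values is an old problem in search and learning theory. It has reappeared in the study of neural network weights, where an encoder represents a network through its responses to probing inputs. Herrmann et al. (2024) model such an encoder as an *Interrogator* that must identify one of $n$ known functions. They prove that $n-1$ probes always suffice and are sometimes necessary. Their main theoretical result is a function set on which interaction reduces the number of probes exponentially.

This result compares two extremes on one example. An encoder can also work between the extremes, submitting a batch of probes and choosing the next batch from the outputs. This paper determines how many probes such an Interrogator needs in the worst case, given that $d$ fully interactive probes suffice.

**The paper makes three contributions:**

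1. We determine the worst-case cost of $r$-round probing up to absolute constants, simultaneously in $n$, $d$, $q$ and $r$ (Theorem 3.1).
2. We show that odd and even numbers of rounds obey different laws (Corollary 3.2). For example, if $d=n^\alpha$ with fixed $0<\alpha<1$, exactly $2\lceil1/\alpha\rceil-1$ rounds are needed to guarantee $O(d)$ probes.
3. We realize the hard function sets by RNNs, and show that randomization saves at most a factor $O(r)$ in the worst-case cost (Proposition 3.3).

## 2. Related Work

For binary outputs, the bound $n-1$ is due to Bondy (1972). Strong separations between one round and full interaction are folklore. Threshold functions, for instance, need $n-1$ non-interactive probes but only $\lceil\log_2n\rceil$ interactive ones. We claim no novelty for the case $r=1$. Moshkov (1983) and Hegedüs (1995) bound the interactive cost by repeatedly testing the target against a majority function, and our checking rounds adapt their idea. Bshouty (2017) surveys this area.

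Wiener (2013) studies $r$-round search for general systems of binary tests. Damaschke (2019) shows that $O(\sqrt n)$ rounds attain the interactive optimum exactly, and that two rounds do so in special cases. For a particular search problem, Gerbner and Vizer (2016) prove the tight bound $rn^{1/r}+O(1)$ for fixed $r$.

Li et al. (2026) study the evaluation of semantic regular expressions with $E$ essential oracle bits. They show that the largest ratio of one-round to interactive cost is $(1+o(1))E/\log_2E$, and give a family with $r$-round cost $\Theta(rE^{1/r})$. Our lower bounds build on the standard adversary that moves into a rarely probed subtree, which is used there and by Gerbner and Keszegh (2011).

The closest general trade-off is due to Ghuge et al. (2021). Applied to identification, their algorithm loses a factor $O(rn^{1/r}\log n)$ against full interaction. They also prove a lower bound of $\Omega(n^{1/r}/(r^2\log n))$ for a more general covering problem. Their model differs from ours: it measures expected cost, permits unequal probe costs, and lets a round stop early.

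For neural networks, Sarangi et al. (2026) study identifiability from finitely many probes, and Kratsios et al. (2026) compare fixed and adaptive queries under realizability constraints. To our knowledge, neither the joint dependence on $n$ and $d$ nor the parity effect was previously known.

## 3. Probing in Rounds

Let $D$ be a finite set of distinct total computable functions $\mathbb N\to\mathbb N$. We call $D$ *$q$-ary* if its members take at most $q$ different values on each input. Every set of at most $n$ functions is $n$-ary, so $q=n$ is the unrestricted setting of Herrmann et al.

An *$r$-round Interrogator* knows $D$ and has black-box access to a target $f_C\in D$. In each round it submits a batch of probes, which may depend on the outputs of earlier rounds. It must then name $f_C$. Let $Q_r(D)$ be the least worst-case total number of probes of a deterministic $r$-round Interrogator. Let $Q_\infty(D)$ be the same quantity with no limit on the rounds. Every such strategy is a finite table, so a Turing machine can implement it.

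We study
$$\Gamma_r(n,d,q)=\max\{Q_r(D): D\text{ is }q\text{-ary},\ |D|\le n,\ Q_\infty(D)\le d\}.$$
Throughout, the parameters are integers with
$$q\ge2,\qquad 1\le r<d<n\le q^d.$$
This covers every nontrivial case. Indeed, $Q_\infty(D)<|D|\le q^{Q_\infty(D)}$ always holds, and $r\ge d$ rounds allow full interaction.

Define
$$s=d-\lceil\log_qn\rceil,\qquad \sigma=s+r.$$
The *slack* $s$ measures how far $d$ exceeds the counting bound. Note that $\sigma\le2d$.

We consider four ways to turn an interactive decision tree into an $r$-round strategy.

**Look-Ahead.** Each round probes all nodes in the next few levels of the tree. This standard method costs at most
$$B_0=\sum_{i=0}^{d-1}q^{\lfloor i/r\rfloor}.$$

**Heavy Nodes.** Each round also probes the nodes with many leaves below them. This is a tree-separator strategy, with nodes weighted by their remaining depth. Its cost is of order
$$B_1=(n\sigma^{r-1})^{1/r}.$$

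**Split and Check.** One round finds a reference function such that any disagreement with it eliminates almost all candidates. The next round looks for a disagreement. If none is found, the Interrogator has instead descended far into the tree. The cost is of order
$$B_2=r\min_{1\le k\le\lceil r/2\rceil}\left(n^{1/k}+\frac{\sigma}{r+2-2k}\right),$$
where $k$ ranges over integers.

**Mixed Strategy.** Split and Check uses pairs of rounds and one final round. For even $r$, the spare round can be spent on heavy nodes. The cost is of order
$$B_3=r\left(\sigma+(n\sigma)^{1/(\lfloor r/2\rfloor+1)}\right).$$

### 3.1 Optimality of the Four Strategies

In the worst case, no Interrogator improves on the best of these strategies by more than a constant factor. All proofs are given in Appendix A.

**Theorem 3.1.** *Let $B=\min\{B_0,B_1,B_2,B_3\}$. For all $q\ge2$ and $1\le r<d<n\le q^d$,*
$$2^{-26}B\le\Gamma_r(n,d,q)\le33B.$$

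For a fixed number of rounds, the formula has three regimes.

**Corollary 3.2.** *Fix $r$. Suppose that $q=n$, or that $q=2$ and $d\ge2\log_2n$. Up to factors depending only on $r$,*
$$\Gamma_r(n,d,q)\asymp\begin{cases}n^{1/r}d^{1-1/r}&\text{if }d\le n^{1/(r+1)},\\ \mu&\text{if }n^{1/(r+1)}\le d\le n^{1/\lceil r/2\rceil},\\ d&\text{if }d\ge n^{1/\lceil r/2\rceil},\end{cases}$$
*where $\mu=n^{2/(r+1)}$ for odd $r$ and $\mu=(nd)^{2/(r+2)}$ for even $r$.*

*Moreover, the largest ratio $Q_r(D)/Q_\infty(D)$ over sets with $2\le|D|\le n$ is $\Theta(n^{1/r})$. For binary outputs it is $\Theta((n/\log n)^{1/r})$.*

*Table 1. Order of the worst-case number of probes for unrestricted outputs.*

| Rounds | General $d$ | $d=n^{1/3}$ | $d=n^{1/2}$ |
|---|---|---|---|
| 1 | $n$ | $n$ | $n$ |
| 2 | $(nd)^{1/2}$ | $n^{2/3}$ | $n^{3/4}$ |
| 3 | $\min\{(nd^2)^{1/3},\ d+n^{1/2}\}$ | $n^{1/2}$ | $n^{1/2}$ |
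| 4 | $\min\{(nd^3)^{1/4},\ d+(nd)^{1/3}\}$ | $n^{4/9}$ | $n^{1/2}$ |
| 5 | $\min\{(nd^4)^{1/5},\ d+n^{1/3}\}$ | $n^{1/3}$ | $n^{1/2}$ |

Can random probes and a chance of error avoid these costs? For fixed $r$, they cannot.

**Proposition 3.3.** *For all parameters as in Theorem 3.1, there is a $q$-ary set $D$ with $|D|\le n$ and $Q_\infty(D)\le d$ that has the following property. Every randomized $r$-round Interrogator that identifies each target with probability at least $2/3$ needs at least $2^{-27}B/r$ probes in the worst case.*

## 4. Hard Function Sets

Like Herrmann et al., we obtain separations from next-token predictors. Let $\Sigma=\{0,\dots,q-1\}$, let $\epsilon$ be the empty word, and identify $\Sigma^*$ computably with $\mathbb N$. For $w\in\Sigma^*$, define the *word function*
$$f_w(x)=\begin{cases}w_{|x|+1}&\text{if }x\text{ is a proper prefix of }w,\\0&\text{otherwise.}\end{cases}$$
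Appending zeros to $w$ does not change $f_w$. If all words have length at most $d$, autoregressive generation identifies the target in $d$ probes. All our lower bounds use sets of this form.

Each such function is computed by a ReLU RNN with $d$ hidden units. Pad $w$ with zeros to length $d$, give the input tokens $x_t$ as one-hot vectors, and start from $z_0=(1,0,\dots,0)$. For $t\ge1$, set
$$z_t[0]=0,\qquad z_t[j]=\max\{0,\ z_{t-1}[j-1]+x_t[w_j]-1\}\quad(1\le j<d).$$
By induction, $z_t[j]$ is $1$ if the input read so far equals $w_1\cdots w_j$, and is $0$ otherwise. Hence the final readout $\sum_{j<d}w_{j+1}z_t[j]$ equals $f_w(x)$.

## 5. Discussion

Two mechanisms explain Corollary 3.2. For fixed $r$, a batch of $M$ heavy nodes reduces the number of candidates by a factor of order $M/d$. For $M\ge d$, splitting and checking reduces it by a factor $M$ in two rounds. The rates coincide at $M=d^2$, which corresponds to $d=n^{1/(r+1)}$. Above this threshold, rounds are best used in pairs, and so their parity matters.

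The analysis has three limitations. The absolute constants are not optimized. For growing $r$, the randomized bounds differ by a factor of order $r$. Finally, the RNN realization uses discrete tokens and reads one output per probe, whereas trained encoders may also use continuous inputs and intermediate outputs.

## 6. Conclusion and Future Work

We have extended the separation between interactive and non-interactive probing to a tight trade-off for every number of rounds. Natural next questions are the leading constants, the randomized cost for growing $r$, and the effect of noisy outputs.

## References

- Bondy, J. A. Induced subsets. *J. Combin. Theory Ser. B*, 12, 1972.
- Bshouty, N. H. Exact learning from an honest teacher that answers membership queries. arXiv:1706.03935, 2017.
- Damaschke, P. Combinatorial search in two and more rounds. *Theoret. Comput. Sci.*, 780, 2019.
- Gerbner, D. and Keszegh, B. Path-search in the pyramid and in other graphs. arXiv:1104.5098, 2011.
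- Gerbner, D. and Vizer, M. Rounds in a combinatorial search problem. arXiv:1611.10133, 2016.
- Ghuge, R., Gupta, A., and Nagarajan, V. The power of adaptivity for stochastic submodular cover. arXiv:2106.16115, 2021.
- Hegedüs, T. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.
- Herrmann, V., Faccio, F., and Schmidhuber, J. Learning useful representations of recurrent neural network weight matrices. *ICML*, 2024. arXiv:2403.11998.
- Kratsios, A., Neuman, A. M., and Petersen, P. Adaptivity under realizability constraints: Comparing in-context and agentic learning. arXiv:2605.04995, 2026.
- Li, R., Fu, H., Shi, Q., and Yao, P. Sharp two-round adaptivity and round hierarchies for semantic regular expressions. arXiv:2607.22799, 2026.
- Moshkov, M. Conditional tests. *Problemy Kibernetiki*, 40, 1983.
- Sarangi, S., Sverdlov, Y., Dayan, A., Maron, H., and Dym, N. Finite probes suffice: Identifiability and universality for weight-space learning. arXiv:2609.33901, 2026.
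- Wiener, G. Rounds in combinatorial search. *Algorithmica*, 67, 2013.

## A. Theoretical Results

### A.1 Upper Bounds

Fix a $q$-ary set $D$ with $|D|\le n$, and a decision tree $T$ of depth at most $d$ that identifies its members. Delete unreachable branches and contract nodes with one child. The leaves then correspond to the functions, and each internal node has between $2$ and $q$ children.

To *probe a node* means to probe the input that labels it. Let $X$ be the set of these labels, and let $n(v)$ be the number of leaves below $v$. The members of any nonempty $S\subseteq D$ can be told apart in one round, by probing the at most $|S|-1$ nodes where their paths branch.

For an integer $M\ge2$, put $p=\lceil\log_qM\rceil\le M$. A *look-ahead* from $v$ probes all internal nodes at distance less than $p$ below $v$, including $v$. It costs at most $1+q+\dots+q^{p-1}<2M$ probes. Define
$$\eta_j(v)=d-\operatorname{depth}(v)-jp.$$
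If the target is known to pass through $v$ and $\eta_j(v)\le0$, then $j$ successive look-aheads identify it. Since $rp$ is an integer, we also have
$$M^r\ge n\quad\Longrightarrow\quad\eta_r(\text{root})=d-rp\le s.\tag{1}$$

**Lemma A.1.** *For every nonempty $S\subseteq D$, there is a batch of at most $M$ probes with the following property. For each class $S'\subseteq S$ of functions with the same outputs on the batch, there is a function $g$ on $X$ such that*
$$|\{f\in S':f(x)=y\}|\le|S|/M\qquad\text{for all }x\in X,\ y\ne g(x).$$

*Proof.* Call a set *large* if it has more than $|S|/M$ members. Start from the partition $\{S\}$. Suppose some $x\in X$ splits some cell into output classes of which at least two are large. Then add $x$ to the batch, replace that cell by these classes, and repeat.

Each step increases the number of large cells, which is always less than $M$. So the process stops after fewer than $M$ steps.

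Functions in different final cells disagree on the batch, so $S'$ lies in one cell. For each $x\in X$, at most one output class of that cell is large. Let $g(x)$ be its output value, or $0$ if there is no large class. ∎

**Lemma A.2.** *Let $k\ge1$ and $j\ge2k-1$. Suppose the target is known to pass through a node $v$ with*
$$n(v)\le M^k,\qquad\eta_j(v)\le(j+2-2k)M.$$
*Then $j$ rounds of at most $4M$ probes each identify it.*

*Proof.* The *current node* is the node reached from $v$ by following the known outputs as far as possible. Every round includes a look-ahead from the current node. The other probes are organized in phases. Let $S$ be the set of remaining candidates at the start of a phase.

If $|S|\le M$, one *final round* identifies the target. Otherwise, a *splitting round* submits the batch of Lemma A.1 and obtains $g$. It is followed by *checking rounds*.

To form a checking round, walk down from the current node along the edges prescribed by $g$. Stop after $M+p$ internal nodes, at a leaf, or at a node where the prescribed edge is missing. Probe all internal nodes visited. There are two outcomes:

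- Some output on the walk differs from $g$. By Lemma A.1, at most $|S|/M$ candidates remain, and the phase ends.
- All these outputs agree with $g$. The target then follows the walk, so no edge was missing. The current node reaches a leaf or descends at least $M+p$ levels. Call the round *idle*, and continue checking with the same $g$.

Each round costs at most $2M+M+p\le4M$ probes.

Suppose the target is still unidentified after $j$ rounds. At most $k-1$ phases contain a splitting round, because $k-1$ completed phases leave at most $M$ candidates. Each such phase has at most two non-idle rounds, and no final round has occurred. Thus at least $j+2-2k$ rounds were idle. The current node has therefore descended at least
$$jp+(j+2-2k)M\ge d-\operatorname{depth}(v)$$
levels. It must be a leaf, a contradiction. ∎

For $j\ge1$, put $\beta_j(t)=\binom{t+j-2}{j-1}$ for integers $t\ge1$, and $\beta_j(t)=0$ for $t\le0$. These functions are nondecreasing. For $j\ge2$, they satisfy $\sum_{i\ge0}\beta_{j-1}(t-i)=\beta_j(t)$. Define
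$$P_j(v)=n(v)\,\beta_j(\eta_j(v)).$$

**Lemma A.3.** *If the target is known to pass through a node $v$ with $P_j(v)\le M^j$, then $j$ rounds of at most $3M$ probes each identify it.*

*Proof.* For $j=1$, either $\eta_1(v)\le0$ or $n(v)\le M$. One round suffices in both cases.

Let $j\ge2$. A node $u$ at distance $p+i$ below $v$ has $\eta_{j-1}(u)=\eta_j(v)-i$. The nodes of one level have disjoint sets of leaves. Summing over all $u$ at distance at least $p$ below $v$ gives
$$\sum_uP_{j-1}(u)\le n(v)\sum_{i\ge0}\beta_{j-1}(\eta_j(v)-i)=P_j(v)\le M^j.$$
Hence at most $M$ of these nodes have $P_{j-1}(u)>M^{j-1}$. Select those that are internal, together with the nodes of a look-ahead from $v$, and probe them.

The outputs reveal the first unselected node on the target's path from $v$. This node is a leaf or satisfies $P_{j-1}\le M^{j-1}$, so induction applies. ∎

**Theorem 3.1 (upper bound).** $\Gamma_r(n,d,q)\le33B$.

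*Proof.* We bound $Q_r(D)$ in terms of each of the four quantities.

*The bound $B_0$.* For $0\le j<r$, let $\ell_j$ count the integers $0\le i<d$ with $i\equiv j\pmod r$. Round $j+1$ probes the next $\ell_j$ levels, starting at the current node. The total cost is at most $\sum_j\sum_{l<\ell_j}q^l=B_0$.

*The bound $B_1$.* Take $M=\big\lceil\big(n\binom{\sigma}{r-1}\big)^{1/r}\big\rceil$. Then $M^r\ge n$, and (1) gives
$$P_r(\text{root})\le n\beta_r(s)\le n\binom{\sigma}{r-1}\le M^r.$$
Since $(r-1)!\ge(r/(2e))^r$, we have $M\le4eB_1/r$. Lemma A.3 gives $Q_r(D)\le3rM\le33B_1$.

*The bound $B_2$.* Take the minimizing $k$ and $M=\lceil B_2/r\rceil$. Then $n\le M^k\le M^r$ and $s\le(r+2-2k)M$. By (1), Lemma A.2 applies at the root with $j=r$. Thus $Q_r(D)\le4rM\le8B_2$.

*The bound $B_3$.* For $r=1$, we have $Q_1(D)<n\le B_3$. For $r\ge2$, take $k=\lfloor r/2\rfloor$ and $M=\lceil B_3/r\rceil$. Then $M\ge\sigma$ and $M^r\ge M^{k+1}\ge n\sigma$.

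In the first round, perform a look-ahead from the root, and probe every internal node $u$ with
$$p\le\operatorname{depth}(u)<d-(r-1)p,\qquad n(u)>M^k.$$
By (1), these nodes occupy at most $s$ levels. Their number is therefore at most $sn/M^k\le M$.

Let $v$ be the first unselected node on the target's path. If $v$ is a leaf, we are done. If $\eta_{r-1}(v)\le0$, look-aheads finish in the remaining rounds. Otherwise $n(v)\le M^k$ and $\eta_{r-1}(v)\le s\le M$, so Lemma A.2 applies with $j=r-1$. Hence $Q_r(D)\le4rM\le8B_3$. ∎

### A.2 Lower Bounds

We allow empty rounds. We may assume that an Interrogator respects its probe budget on every sequence of outputs, by stopping it whenever it would exceed the budget.

A word *extends* $v$ if it has $v$ as a prefix, possibly with equality. The definition of word functions gives:

**(F1)** If $w$ extends $v$ and $x$ does not, then $f_w(x)=f_v(x)$.

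For $j\ge0$, call $v0^j1$ the $j$-th *arm* of $v$. A probe *touches* this arm if it equals $v0^j$ or extends $v0^j1$. A probe touches at most one arm of $v$, and can do so only if it extends $v$. The functions $f_{v0^j1}$ and $f_v$ differ exactly at $v0^j$. Together with (F1), this gives:

**(F2)** If $w$ extends an arm of $v$ that $x$ does not touch, then $f_w(x)=f_v(x)$.

The first construction handles small slack.

**Lemma A.4.** *Let $m\ge0$ be an integer with $3m<B_0$. There is a set of at most $2\binom{3m+r}{r}$ words of length at most $d$ whose functions satisfy $Q_r>m$.*

*Proof.* List $\Sigma^*$ by increasing length as $y_0=\epsilon,y_1,\dots$. Exactly $\lambda(\ell)=\sum_{l<\ell}q^l$ words are shorter than $\ell$, so $z\ge\lambda(|y_z|)$ for every $z$. Take the words $v$ and $v1$ for all
$$v=y_{z_1}\cdots y_{z_r},\qquad z_1+\dots+z_r\le3m.$$
Their number is at most $2\binom{3m+r}{r}$.

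The quantity $\sum_i\lambda(|y_{z_i}|)$ is at most $3m$. It is also a sum of $|v|$ powers of $q$ in which each power occurs at most $r$ times. If $|v|\ge d$, such a sum is at least $B_0>3m$. Hence $|v|\le d-1$.

Consider an Interrogator with budget $m$. An adversary maintains a word $v$, initially $\epsilon$, such that no probe so far extends $v$ and all outputs so far agree with $f_v$.

Given a batch of $b$ probes, let $\ell\ge0$ be minimal with $q^\ell>b$. Among the first $b+1$ words of length $\ell$, there is a word $y_z$ such that no probe extends $vy_z$. If $b=0$, then $z=0$. Otherwise,
$$z\le\lambda(\ell)+b\le2q^{\ell-1}+b\le3b.$$
The adversary replaces $v$ by $vy_z$ and answers according to the new $f_v$. By (F1), earlier outputs remain correct.

After $r$ rounds, the chosen indices sum to at most $3m$. The distinct functions $f_v$ and $f_{v1}$ both belong to the set and agree with every output. ∎

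The second construction uses the slack to keep several arms available. It also lets the adversary pass some rounds without advancing.

**Lemma A.5.** *Let $\delta,M,h$ be integers with $1\le\delta\le M$ and $0\le h\le\delta r/(8M)$. Put*
$$L=r-h,\qquad\gamma=\min\{\delta,M/\delta\},\qquad N=\frac{128^rM^L}{\delta^{\lfloor L/2\rfloor}\gamma^{\lfloor(L-1)/2\rfloor}}.$$
*There is a set of at most $N$ words of length at most $\log_qN+8\delta r$ whose functions satisfy $Q_r>rM$.*

*Proof.* Note that $h\le r/8$ and $L\ge7r/8$.

*Construction.* Set $a_0=a_L=1$. For $0<i<L$, set $a_i=\delta$ if $i$ is odd, and $a_i=\lfloor\gamma\rfloor$ if $i$ is even. For $1\le i\le L$, we have $a_{i-1}a_i\le M$, so
$$t_i:=\left\lceil\frac{M}{a_{i-1}a_i}\right\rceil\le\frac{2M}{a_{i-1}a_i}.$$
Fix a set $Y_i$ of $t_i$ words of length $\lceil\log_qt_i\rceil$. A *code* of level $i$ and *rank* $u\ge1$ is a word $0^{u-1}1y$ with $y\in Y_i$. No code of level $i$ is a prefix of another.

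The *hub* of level $0$ is $\epsilon$. For a hub $v$ of level $i<L$, the arms with $j<2a_i$ are *early*. If $i$ is odd, the arms with $2a_i\le j<10M$ are *late*.

A hub of level $i+1$ is an early or late arm of a hub of level $i$, followed by a code of level $i+1$. In building a hub, the ranks must sum to at most $2r$, and at most $h$ late arms may be used. Our words are $v$ and $v1$ for all hubs $v$ of level $L$.

*Size.* There are at most $2^r$ choices for the levels that use late arms, and at most $\binom{2r}{L}\le4^r$ rank sequences. Given these, the number of choices of arms and of words from the sets $Y_i$ is at most
$$\left(\frac{5M}{\delta}\right)^h\prod_{i=1}^L2a_{i-1}t_i\le2^r\,\frac{(4M)^L}{\prod_{i=1}^La_i}.$$
Here we used $(5M/\delta)^h\le e^{5Mh/\delta}\le e^{5r/8}\le2^r$. Furthermore,
$$\prod_{i=1}^La_i\ge\delta^{\lfloor L/2\rfloor}(\gamma/2)^{\lfloor(L-1)/2\rfloor}.$$
With two words per hub, the numerical factors multiply to at most $64^r\,2^{1+\lfloor(L-1)/2\rfloor}\le128^r$. So there are at most $N$ words. The same estimate shows that $\prod_it_i\le N$.

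*Length.* The arms contribute at most $2\delta r+10Mh\le4\delta r$ letters. The ranks contribute at most $2r$, and the words from the sets $Y_i$ at most $\log_qN+r$. With the final letter, the length is at most $\log_qN+8\delta r$.

*Adversary.* Consider an Interrogator with budget $rM$. The adversary holds a hub $v$ of some level $i$, starting from $\epsilon$. It maintains two invariants:

- All outputs so far agree with $f_v$.
- On arrival at $v$, fewer than $a_i$ of the probes submitted so far extend $v$.

For $i<L$, at least $a_i$ early arms are thus untouched on arrival. Given a batch of $b$ probes, the adversary either stays or moves.

It *stays* if $i$ is odd, $b\le8M$, it has not yet stayed at $v$, and it has stayed fewer than $h$ times overall. It then answers according to $f_v$. Afterwards, at least $10M-8M-a_i\ge a_i$ early or late arms are untouched.

Otherwise it *moves*. It picks $a_i$ early or late arms that were untouched before this round, using only early arms unless it has stayed at $v$. Put $u=\lfloor b/M\rfloor+1$. Appending all codes of level $i+1$ and rank at most $u$ to these arms gives
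$$a_i\,u\,t_{i+1}\ge\frac{uM}{a_{i+1}}>\frac{b}{a_{i+1}}$$
words. None is a prefix of another, and no earlier probe extends any of them. Hence fewer than $a_{i+1}$ probes extend one of them, say $v'$. The adversary moves to $v'$ and answers according to $f_{v'}$. By (F2), earlier outputs remain correct.

The ranks used sum to at most $rM/M+r=2r$, and each late arm is preceded by its own stay. So $v'$ is indeed a hub.

*Duration.* The adversary reaches level $L$ after $L$ moves and at most $h$ stays. Suppose it stays fewer than $h$ times. Then $h\ge1$, so $r\ge8$.

At each of the $\lfloor L/2\rfloor$ odd levels below $L$, it either stayed or received a batch of more than $8M$ probes. Each alternative occurs fewer than $r/8$ times. This gives $\lfloor L/2\rfloor<r/4$, which contradicts $\lfloor L/2\rfloor\ge7r/16-1/2\ge r/4$.

The adversary therefore reaches a hub $v$ of level $L$ after exactly $L+h=r$ rounds. Since $a_L=1$, no probe extends $v$. Both $f_v$ and $f_{v1}$ agree with every output. ∎

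**Lemma A.6.** *In the notation of Lemma A.5, suppose that*
$$n<N,\qquad\sigma\le18\delta r,\qquad\sigma\le144(h+1)M.$$
*Then $B\le2^{25}rM$.*

*Proof.* If $M\ge\delta^2$, then $\gamma=\delta$ and
$$n<128^rM(M/\delta)^{L-1}\le128^rM^r/\delta^{r-1}.$$
With $\sigma\le18\delta r$, this gives $B_1\le128\cdot18\,rM$.

Now let $M<\delta^2$, so that $\gamma=M/\delta$. Put $k=\lfloor L/2\rfloor+1$. Then
$$N=\begin{cases}128^rM^k&\text{for odd }L,\\128^rM^k/\delta&\text{for even }L,\end{cases}\qquad r+2-2k=\begin{cases}h+1&\text{for odd }L,\\h&\text{for even }L.\end{cases}$$
Since $k\ge7r/16$, we have $n^{1/k}\le2^{16}M$.

If $L$ is odd or $h\ge1$, then $r+2-2k\ge(h+1)/2>0$. So $k$ is allowed in the definition of $B_2$, and $B_2\le(2^{16}+288)rM$.

In the remaining case, $h=0$ and $L=r$ is even, so $k=r/2+1$. Then $\sigma\le144M$ and
$$n\sigma\le18r\cdot128^rM^k\le2^{12r}M^k.$$
Hence $B_3\le(144+2^{24})rM$. ∎

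**Theorem 3.1 (lower bound).** $\Gamma_r(n,d,q)\ge2^{-26}B$.

*Proof.* Call a function set *admissible* if it comes from at most $n$ words of length at most $d$. Let $G$ be the largest value of $Q_r$ on an admissible set. By Section 4, $G\le\Gamma_r(n,d,q)$.

The word $\epsilon$ and its first $d$ arms give an admissible set. If the target is $f_\epsilon$, then by (F2) every one of these arms must be touched. So $G\ge d>r$.

*Case $s<8r$.* If $3G\ge B_0$, we are done. Otherwise, apply Lemma A.4 with $m=G$. The resulting set has $Q_r>G$, so it is not admissible. Its words are short enough, and therefore
$$n<2\binom{3G+r}{r}\le2(4eG/r)^r.$$
Since $\sigma<9r$, we obtain $B_1\le9rn^{1/r}\le72eG$.

*Case $s\ge8r$.* Put
$$\delta=\lfloor s/(8r)\rfloor,\qquad M=\lceil G/r\rceil,\qquad h=\lfloor\delta r/(8M)\rfloor.$$
Then $1\le\delta\le M\le2G/r$. Since $\delta\ge s/(16r)$,
$$\sigma\le9s/8\le18\delta r\le144(h+1)M.$$
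The set of Lemma A.5 has $Q_r>rM\ge G$. If $N\le n$, its words have length at most $\log_qn+s\le d$, and it is admissible. This contradicts the definition of $G$. Hence $n<N$, and Lemma A.6 gives $B\le2^{25}rM\le2^{26}G$. ∎

### A.3 Fixed Numbers of Rounds

*Proof of Corollary 3.2.* Implied constants may depend on $r$. In both settings $\sigma\asymp d$, so $B_1\asymp n^{1/r}d^{1-1/r}\ge d$.

The term $B_0$ can be dropped from the minimum. For $q=n$, we have $B_0\ge n\ge B_1/2$. For $q=2$ and $d\ge2\log_2n$, we have
$$B_0\ge2^{d/r-1}\ge n^{1/r}2^{d/(2r)-1}\gtrsim B_1.$$

Next, $B_2\asymp d+n^{1/\lceil r/2\rceil}$. For odd $r$, this gives $B_2\lesssim B_3$. For even $r$, the quantity $(nd)^{2/(r+2)}$ is a weighted geometric mean of $n^{2/r}$ and $d$, so $B_3\lesssim B_2$. In both cases,
$$B\asymp\min\{n^{1/r}d^{1-1/r},\ d+\mu\}.$$
For $r\le2$, the first term equals $\mu$. For $r\ge3$, it is at most $\mu$ exactly when $d\le n^{1/(r+1)}$. Finally, $\mu\le d$ exactly when $d\ge n^{1/\lceil r/2\rceil}$. This proves the three regimes.

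For the ratios, consider a set $D$ with $d=Q_\infty(D)$. If $d\le r$, the ratio is $1$. Otherwise, the bound $33B_1$ and $\sigma\le2d$ give
$$Q_r(D)/d\le66\,(|D|/d)^{1/r}.$$
For binary outputs, we also have $d\ge\log_2|D|$. This proves both upper bounds. For large $n$, the first regime gives matching lower bounds, with $d=r+1$ for $q=n$ and $d=\lceil2\log_2n\rceil$ for $q=2$. ∎

### A.4 Randomized Interrogators

**Lemma A.7.** *Let $v_0=\epsilon,v_1,\dots,v_r$ be random words such that $f_{v_r}$ and $f_{v_r1}$ always belong to $D$. Suppose that, for every $1\le i\le r$ and every probe $x$,*
$$\Pr\big[f_{v_i}(x),\ f_{v_r}(x),\ f_{v_r1}(x)\text{ are not all equal}\ \big|\ v_0,\dots,v_{i-1}\big]\le1/M.$$
*Then every randomized $r$-round Interrogator that succeeds with probability at least $2/3$ on each target has budget $m\ge M/3$.*

*Proof.* Choose the target uniformly from $f_{v_r}$ and $f_{v_r1}$. By averaging, we can fix the Interrogator's random bits so that its error probability is at most $1/3$.

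Simulate it with round $i$ answered by $f_{v_i}$. The probes of round $i$ then depend only on $v_0,\dots,v_{i-1}$. If their number is $b_i$, the probability of a disagreement in that round is at most $\mathbb E[b_i]/M$.

Since $\sum_ib_i\le m$, with probability at least $1-m/M$ all simulated outputs agree with both $f_{v_r}$ and $f_{v_r1}$. On this event, the Interrogator gives the same answer for both targets. Hence $(1-m/M)/2\le1/3$. ∎

*Proof of Proposition 3.3.* Let $R$ be the largest budget that a randomized $r$-round Interrogator needs on an admissible set. We show that $B\le2^{27}rR$.

*Case $s<8r$.* Put $\ell=\lfloor(d-1)/r\rfloor$ and $M=\min\{q^\ell,\lfloor(n/2)^{1/r}\rfloor\}$. Fix $M$ words of length $\ell$, and obtain $v_i$ by appending a uniformly random one to $v_{i-1}$. The possible words $v_r$ and $v_r1$ give an admissible set.

By (F1), a disagreement in Lemma A.7 requires $x$ to extend $v_i$, which has conditional probability at most $1/M$. So $R\ge M/3$. Since $B_0\le2rq^\ell$ and $B_1\le9rn^{1/r}\le36r\lfloor(n/2)^{1/r}\rfloor$, we get $B\le36rM\le108rR$.

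*Case $s\ge8r$.* First take $v_i=\epsilon$ for $i<r$, and $v_r=0^j$ with $j$ uniform in $\{0,\dots,d-1\}$. The resulting $d+1$ functions form an admissible set. A disagreement requires $x=v_r$, so Lemma A.7 gives $R\ge d/3$.

Now use the construction of Lemma A.5 with
$$\delta=\lfloor s/(8r)\rfloor,\qquad M=3R+1>d,\qquad h=0.$$
Obtain the hub $v_i$ from $v_{i-1}$ by choosing an early arm and a code of rank $1$, independently and uniformly.

By (F1) and (F2), a disagreement requires $x$ to touch the arm of $v_i$ that is a prefix of $v_r1$. Given $v_0,\dots,v_{i-1}$, this arm is uniform over at least $a_{i-1}t_ia_i\ge M$ possibilities. No possible $v_i$ is a prefix of another, so $x$ touches at most one of these arms. By Lemma A.7, this function set needs a budget of at least $M/3>R$.

The set is therefore not admissible. As in the deterministic proof, this forces $n<N$. We also have $\sigma\le18\delta r$ and $\sigma\le2d\le2M$. Lemma A.6 gives $B\le2^{25}rM\le2^{27}rR$. ∎
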